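\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\carb}{\operatorname{carb}}
\newcommand{\room}{\operatorname{room}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\fr}{\operatorname{frame}}
\newcommand{\eps}{\varepsilon}

\title{Carbon Aware Cloud Outsourcing in Almost-Linear Time\\ with a Slightly Faster Edge Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge server whose carbon cost changes over time must decide when to run its jobs and which of them to send to the cloud. Chen, Dabas, Khuller and Rivkin gave an FPTAS for this problem, with preemption, release times, deadlines, precedence constraints and instantaneous cloud execution. It rests on Lawler's dynamic program for the weighted number of tardy jobs and does not scale, and they asked for fast approximation algorithms. We show that the answer depends on whether the server may run slightly faster. With speed $1+\eps$, we compute a schedule costing at most $1+\eps$ times the unit-speed optimum in time $O(|E|)+(n+T)\,2^{O(\log^3((\log U)/\eps))}$. Here there are $n$ jobs, $|E|$ precedence arcs and $T$ carbon intervals, and $U\geq n+T$ bounds the integers in the input. For polynomially bounded data this is almost linear, even if $1/\eps$ is polylogarithmic. In contrast, at unit speed the same accuracy requires $n^{2-o(1)}$ time under the $k$-Cycle Hypothesis, so under that hypothesis no FPTAS is truly subquadratic in $n$. Both results also hold for the classical problem $1|r_j,\mathrm{pmtn}|\sum w_jU_j$.
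\end{abstract}

\section{Introduction}

The emissions caused by a computation depend on the hour at which it runs. An edge server can exploit this by postponing flexible work, but its clean hours are few and its jobs have deadlines. When the clean hours run out, it must either use dirty ones or pay a cloud provider. Chen, Dabas, Khuller and Rivkin~\cite{CDKR} formalized this choice. They proved that it is NP-hard and obtained an FPTAS by reducing it to preemptive scheduling with rejection penalties.

{\bf Why is the running time worth studying?} That FPTAS calls Lawler's dynamic program~\cite{Lawler}. In the experiments of~\cite{CDKR}, the edge-only algorithm handles $10{,}000$ jobs, while the dynamic program is evaluated on at most $40$. The paper closes by asking for fast approximation algorithms for the penalty problem. Since reading the input takes linear time, the natural target is a $(1+\eps)$-approximation in close to linear time.

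{\bf Informal Problem Formulation:} We keep the model of~\cite{CDKR} and compare two ways of being approximate. In the first, only the cost may exceed the optimum. In the second, the server also has a small reserve of speed, and the extra speed earns no carbon discount. For inverse-polylogarithmic $\eps$, we show that the second reaches the target. Under a standard hypothesis about finding cycles, the first does not.

\subsection{Problem Definition and Notations}

There is a set $J$ of $n$ jobs and a precedence DAG $(J,E)$. Job $j$ has size $p_j\geq1$, release time $r_j$, deadline $d_j$ and outsourcing cost $\kappa_j\geq0$. The carbon cost $c(t)\geq0$ is constant on each of $T$ intervals that partition the horizon. All data are integers bounded by $U$, where $U\geq\max\{n+T,4\}$. Logarithms are base two, and running times count arithmetic operations.

A job either runs preemptively on the edge server inside $[r_j,d_j]$, or runs instantaneously in the cloud at a time in $[r_j,d_j]$ and costs $\kappa_j$. No job may start before its predecessors finish. At \emph{speed} $v$ the server performs up to $v$ units of work per unit of time, and every unit of \emph{work} performed at time $t$ costs $c(t)$. We write $\OPT_{\rm cld}$ for the least total cost at speed $1$.

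\begin{defn}[Effective windows and atomic intervals~\cite{CDKR}]
Let $R_j$ be the largest release time among $j$ and its ancestors. Let $D_j$ be the smallest deadline among $j$ and its descendants. Every feasible schedule executes $j$ inside its \emph{effective window} $[R_j,D_j]$, so we assume $R_j\leq D_j$. The release times, deadlines and changes of carbon cost cut the horizon into $O(n+T)$ \emph{atomic intervals} $I_k$, with lengths $\ell_k$ and carbon costs $c_k$.
\end{defn}

\begin{defn}[Penalty scheduling]
Independent jobs have integer sizes $p_j\geq1$, integer windows $[r_j,d_j]\subseteq[0,H]$ and penalties $w_j\geq0$. We accept a set of jobs that can be scheduled preemptively on one server and pay the penalties of the rest. The least penalty at speed $1$ is $\OPT_{\rm pen}$. This is the problem $1|r_j,\mathrm{pmtn}|\sum w_jU_j$.
\end{defn}

We use \emph{Horn's condition}~\cite{Horn} throughout. Independent jobs can be scheduled if and only if, for every interval $I$, the jobs with windows inside $I$ need no more work than the server can perform in $I$. In that case earliest-deadline-first (EDF) schedules them, with any fixed tie-breaking order.

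\begin{defn}[$k$-Cycle Hypothesis~\cite{Ancona}]
For every $\delta>0$ there is a $k$ such that no algorithm decides in $O(m^{2-\delta})$ time whether a directed graph with $m$ edges has a cycle of length $k$.
\end{defn}

\subsection{Related Work}

Without outsourcing, time-varying costs were treated by Penn and Raviv~\cite{PennRaviv} for independent jobs, by Cendrier et al.~\cite{Cendrier} for a chain, and by Chen et al.~\cite{CDKR} for any DAG. We take from~\cite{CDKR} the effective windows, the restoration of precedence, and the use of dummy jobs to represent carbon cost.

Lawler~\cite{Lawler} solves penalty scheduling in $O(nk^2W^2)$ time, for $k$ distinct release times and total weight $W$. Pruhs and Woeginger~\cite{PW} turn this into an FPTAS. Even for $W=n/\eps$, Lawler's bound can be of order $n^5/\eps^2$. Recent faster algorithms for the weighted number of tardy jobs~\cite{HMS,BHKS,JSW} are pseudopolynomial and assume a common release time.

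Speed augmentation is due to Kalyanasundaram and Pruhs~\cite{KP}. Im et al.~\cite{ILMT} combine it with hierarchical dynamic programming to obtain quasi-polynomial algorithms for non-preemptive problems. Our algorithm borrows two further ideas. Cutting an EDF schedule where a low-priority job starts or ends comes from Lawler. Paying twice for a cheap overlap in order to separate subproblems comes from the shifting technique~\cite{HM,Baker}.

The hardness of finding cycles in sparse graphs underlies many lower bounds for graph problems~\cite{LVW,Ancona}. The 3SUM and APSP hypotheses were recently refuted~\cite{AVW}. We do not use them, and we know of no refutation of the $k$-Cycle Hypothesis.

\subsection{Key Results}

Our main result is an almost-linear approximation scheme for the full model.

\begin{thm}\label{thm:cloud}
For every $\eps\in(0,1)$, a deterministic algorithm finds a schedule for the cloud-outsourcing problem that has speed $1+\eps$ and cost at most $(1+\eps)\OPT_{\rm cld}$. Its running time is
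\[
O(|E|)+(n+T)\cdot2^{O(\log^3((\log U)/\eps))}.
\]
\end{thm}

If $\log U$ and $1/\eps$ are polylogarithmic in $n+T$, the time is $O(|E|)+(n+T)^{1+o(1)}$. Its dependence on $1/\eps$ is quasi-polynomial, so the algorithm is not an FPTAS. The main step is the corresponding statement for penalty scheduling.

\begin{thm}\label{thm:pen}
For every $\delta\in(0,1)$, a deterministic algorithm for penalty scheduling accepts a set that is feasible at speed $1+\delta$ and pays at most $(1+\delta)\OPT_{\rm pen}$. Its running time is $n\cdot2^{O(\log^3(\log(4nH)/\delta))}$.
\end{thm}

In Lawler's approach a subproblem is a time interval, and its two ends give quadratically many choices. We instead store the ends only to a precision comparable with the length of the interval. The two sides of a boundary must then be refined together, so a subproblem becomes a list of neighbouring intervals. A list can be split at the price of solving a small neighbourhood of the boundary twice. We prove that a cheap enough boundary is always available after logarithmically many subdivisions, which keeps the lists short.

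Theorem~\ref{thm:cloud} does not follow from Theorem~\ref{thm:pen} by the reduction of~\cite{CDKR} alone. There, extra speed would amount to free use of the dirtiest hours. We first discard all capacity except a part whose total carbon cost is $O(\OPT_{\rm cld}/\eps)$, and we show that this part suffices.

We also show that, for such small $\eps$, the extra speed is needed.

\begin{thm}\label{thm:hard}
Assume the $k$-Cycle Hypothesis and fix $\delta>0$. No algorithm running in $O(n^{2-\delta})$ time finds a unit-speed schedule of cost at most $(1+1/\log^3n)\OPT_{\rm cld}$. This holds even with no precedence constraints, zero carbon cost, outsourcing costs at most $\log^3n$, and $U\leq n^{O(1)}$. In particular, penalty scheduling has no FPTAS with running time $n^{2-\delta}((\log U)/\eps)^{O(1)}$.
\end{thm}

On these same instances and with this same accuracy, Theorem~\ref{thm:cloud} takes $n^{1+o(1)}$ time at speed $1+1/\log^3n$.

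\subsection{Organization of the paper}

Section~\ref{sec:red} derives Theorem~\ref{thm:cloud} from Theorem~\ref{thm:pen}. Section~\ref{sec:alg} proves Theorem~\ref{thm:pen}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard} and can be read independently.

\section{Reduction to the penalty variant}\label{sec:red}

We say that jobs \emph{fit} in a vector $y$ if, ignoring precedence, they can be processed inside their effective windows using at most $y_k$ units of work in each $I_k$.

\subsection{Post-processing for precedence constraints}

The following is the observation of~\cite{CDKR} that precedence is free, in a form with near-linear running time.

\begin{lem}\label{lem:prec}
Suppose $A\subseteq J$ fits in $y$ and $y_k\leq v\ell_k$ for all $k$. In $O(|E|+(n+T)\log(n+T))$ time we can find a feasible schedule of speed $v$ and cost at most $\sum_{j\notin A}\kappa_j+\sum_kc_ky_k$.
\end{lem}

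\begin{proof}
Run EDF on $A$ with the effective windows, at rate $y_k/\ell_k$ in $I_k$, breaking ties in topological order. An ancestor is released no later than its descendant and has higher priority, so it finishes first.

Now visit the cloud jobs in topological order. Execute $j$ at the maximum of $R_j$ and the completion times of its immediate predecessors. By induction, this time is the maximum of $R_j$ and the completion times of the ancestors of $j$ in $A$. It is therefore at most $D_j$, and at most the start time of any descendant in $A$.
\end{proof}

Every unit-speed schedule gives such a pair $(A,y)$ of the same cost, with $y\leq\ell$. So $\OPT_{\rm cld}$ is the least cost of such a pair. Fix an optimal pair $(A^*,y^*)$ with $|A^*|$ as small as possible.

\subsection{Discarding expensive capacity}

\begin{lem}\label{lem:kernel}
Let $K\geq2$ be an integer. In $O((n+T)\log(n+T))$ time we can compute integers $0\leq\hat\ell_k\leq\ell_k$ such that:
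\begin{enumerate}
\item[(a)] $\sum_kc_k\hat\ell_k\leq K\cdot\OPT_{\rm cld}$.
\item[(b)] The jobs of $A^*$, with sizes $(1-1/K)p_j$, fit in a vector $y'\leq\hat\ell$ whose entries are multiples of $1/K$ and which satisfies $\sum_kc_ky'_k\leq\sum_kc_ky^*_k$.
\end{enumerate}
\end{lem}

\begin{proof}
Our \emph{tasks} are the jobs together with one \emph{idle task} for each $k$. The idle task has window $I_k$ and stands for unused time. The vectors of amounts that can be processed at unit speed form an integral polymatroid. For $b\geq0$, let $\varrho(b)$ be the largest total of such a vector that is at most $b$. We use two standard facts about polymatroids~\cite{Edmonds}.
\begin{itemize}
\item If $b_e=0$, then $\varrho(b+a\mathbf1_e)-\varrho(b)=\min\{a,\room_e(b)\}$, where $\room_e(b)$ is nonincreasing in $b$.
\item Given upper bounds $b$ and an order of the tasks, the greedy algorithm gives task $e$ the amount $\min\{b_e,\room_e(b^{<e})\}$. Here $b^{<e}$ keeps the bounds of the earlier tasks and is zero elsewhere. The result maximizes every linear function whose coefficients are nonnegative and nonincreasing along the order. It is the unique maximizer if they are positive and distinct.
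\end{itemize}

Give job $j$ the value $\pi_j=K\kappa_j/p_j$, give idle task $k$ the value $c_k$, and order the tasks by nonincreasing value. Let $u$ be the greedy vector for the bounds $p_j$ and $\ell_k$, and set $\hat\ell_k=\ell_k-u_k$. Shioura, Shakhlevich and Strusevich~\cite{SSS} maximize a linear function of bounded processing amounts, for $N$ preemptive tasks with windows on one machine, in $O(N\log N)$ time. With distinct positive coefficients that decrease along our order, their algorithm returns $u$.

The vector $u$ minimizes $\sum_j\pi_j(p_j-u_j)+\sum_kc_k(\ell_k-u_k)$. The pair $(A^*,y^*)$ gives this expression a value of at most $K\cdot\OPT_{\rm cld}$, which proves (a).

For (b), let $z_j=(1-1/K)p_j$ for $j\in A^*$ and $z_j=0$ otherwise. Let $u'$ be the greedy vector for the bounds $z_j$ and $\ell_k$, in the same order. We claim that $u'_j=z_j$ for every job.

Let $b(A,\theta)$ equal $p_j$ on $A$, equal $\ell_k$ on the idle tasks with $c_k>\theta$, and be zero elsewhere. Apply the greedy algorithm with a feasible set $A$ first and the idle tasks in order of decreasing cost. This shows that the least carbon cost of running $A$ is
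\[
\carb(A)=\int_0^\infty\big(\|b(A,\theta)\|_1-\varrho(b(A,\theta))\big)\,d\theta .
\]
Suppose $u'_j<z_j$, and put $A=A^*\setminus\{j\}$. For $\theta<\pi_j$, the vector $b(A,\theta)$ dominates the bounds of all tasks that precede $j$. Hence $\room_j(b(A,\theta))\leq u'_j$, and
\[
\carb(A^*)-\carb(A)=\int_0^\infty\big(p_j-\min\{p_j,\room_j(b(A,\theta))\}\big)\,d\theta\geq\pi_j(p_j-u'_j)\geq\kappa_j .
\]
Outsourcing $j$ would thus not increase the cost. This contradicts the choice of $A^*$ and proves the claim.

So the reduced jobs fit in $y'_k=\ell_k-u'_k$, and these numbers are multiples of $1/K$. Since $z\leq p$, monotonicity of $\room$ gives $u'_k\geq u_k$, that is, $y'\leq\hat\ell$. Finally, the amounts $(z,\ell-y^*)$ are feasible and $u'$ is optimal, so $\sum_kc_ky'_k\leq\sum_kc_ky_k^*$.
\end{proof}

\subsection{Proof of correctness}

\noindent{\bf Reduction:} Let $K=\lceil4/\eps\rceil$ and $\delta=1/K^2$. Form a new time axis on which $I_k$ has length $K\hat\ell_k$. Job $j$ keeps its effective window, transferred to this axis, and gets size $(K-1)p_j$ and penalty $\kappa_j$.

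As in~\cite{CDKR}, add $O(\log(KU))$ dummy jobs with window $I_k$ for each $k$. Their sizes total $K\hat\ell_k$, and their subset sums include every integer up to that total. Consecutive powers of two and one remainder achieve this. A dummy job pays a penalty of $c_k/K$ per unit of size.

By Lemma~\ref{lem:kernel}(b), we may accept $A^*$ and reject dummy jobs of total size $Ky'_k$ in each $I_k$. Hence $\OPT_{\rm pen}\leq\OPT_{\rm cld}$.

Apply Theorem~\ref{thm:pen}. Let $A$ be the set of accepted original jobs, and let $Ky_k$ be the rejected dummy size in $I_k$. Let $I$ be an interval made of atomic intervals. Horn's condition at speed $1+\delta$ gives
\[
(K-1)\sum_{j\in A:\,[R_j,D_j]\subseteq I}p_j\leq K\sum_{I_k\subseteq I}(y_k+\delta\hat\ell_k).
\]
So $A$, with its original sizes, fits in $\bar y=\frac K{K-1}(y+\delta\hat\ell)$. Put $v=\frac K{K-1}(1+\delta+\delta K)$, and note that $v\leq1+4/K\leq1+\eps$. Then $\bar y\leq v\ell$, and by Lemma~\ref{lem:kernel}(a),
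\[
\sum_{j\notin A}\kappa_j+\sum_kc_k\bar y_k\leq\frac K{K-1}\big((1+\delta)\OPT_{\rm pen}+\delta K\cdot\OPT_{\rm cld}\big)\leq v\cdot\OPT_{\rm cld}.
\]
Lemma~\ref{lem:prec} supplies the schedule. The penalty instance has $O((n+T)\log(KU))$ jobs and horizon at most $KU$, which gives the running time in Theorem~\ref{thm:cloud}.

\section{Approximation with a faster server}\label{sec:alg}

We now prove Theorem~\ref{thm:pen}. Jobs with $p_j>d_j-r_j$ are rejected at once. Let $\lambda$ be the least power of two that is at least $C_0\log(4nH)/\delta$, for a sufficiently large constant $C_0$. We use the following parameters.
\begin{center}
\begin{tabular}{ll}
\toprule
$\gamma=\lambda^{-5}$ & balance of a cut\\
$h=8\log\lambda$, \ $\Gamma=\gamma^{-(h+1)}$ & length of a descent, and its largest shrinking factor\\
$\Lambda=\lambda^8$, \ $\Lambda'=8\Lambda\Gamma^3$ & least and greatest length of a piece, in grid steps\\
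$v_0=1+16/\lambda$, \ $v_1=1+18/\lambda$, \ $v_2=1+19/\lambda$ & speeds\\
\bottomrule
\end{tabular}
\end{center}
A \emph{resolution} is a power of two between $g_{\min}=1/(4\lambda^4\Lambda')$ and $g_{\max}=2^{\lceil\log H\rceil}$. Since $\log\Lambda'=O(\log^2\lambda)$, there are at most $\lambda/2$ resolutions.

\subsection{Rounding the jobs}

A job has \emph{scale} $s$, a power of two, if the length of its window lies in $[s,2s)$. Round the two ends of the window inward to multiples of $s/\lambda$, and call the result the \emph{frame}. Remove a further $s/\lambda$ from each end to obtain the \emph{core}. Both have length between $s/2$ and $2s$, and the window extends at most $2s/\lambda$ beyond the core on each side.

Jobs with the same scale and frame form one \emph{item}. From here on, item $q$ has scale $s_q$ and core $[r_q,d_q]$. We number the items in order of nondecreasing $d_q$. Let $\sigma_q=s_q/\lambda^4$. A \emph{quota} for $q$ is a positive multiple of $\sigma_q$ that is at most $4s_q$.

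\begin{lem}\label{lem:items}
In $n\lambda^{O(1)}$ time we can compute, for every item $q$ and quota $x$, a set of jobs of $q$ to reject so that the remaining jobs have total size at most $x$. Let $\omega_q(x)$ be its penalty. There are quotas $x_q^*$ with $\sum_q\omega_q(x_q^*)\leq\OPT_{\rm pen}$ such that the items, with sizes $x_q^*$, can be scheduled inside their cores at speed $v_0$.
\end{lem}

\begin{proof}
We compute sets for which $\omega_q(x)$ is at most the penalty of any choice that keeps size at most $x-\sigma_q$. Such a choice keeps at most $8\lambda^4$ jobs larger than $\sigma_q/2$. Round their sizes up to multiples of $\sigma_q/(32\lambda^4)$, which adds at most $\sigma_q/4$, and solve the knapsack problem for every rounded total. For the smaller jobs, try every target that is a multiple of $\sigma_q/4$. Keep them in order of decreasing $w_j/p_j$ until the target is reached or none remain. Rounding the target adds at most $\sigma_q/4$, and the last job adds at most $\sigma_q/2$. The best combination of total size at most $x$ has the required property.

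An optimal solution keeps size at most $3s_q$ from item $q$. Round this amount up to a multiple of $\sigma_q$ and add $\sigma_q$, to obtain $x_q^*$. The bound on the penalty follows.

Consider the items whose cores lie in an interval $I$. Their scales are at most $2|I|$, so the windows of their jobs lie in an interval of length $(1+8/\lambda)|I|$. At most $4\lambda^2|I|/s$ of them have scale $s$, and there are at most $\lambda$ scales. The rounding adds at most $2\sigma_q$ per item, hence at most $8|I|/\lambda$ in total. This is Horn's condition at speed $v_0$.
\end{proof}

It now suffices to find quotas $x_q$ with $\sum_q\omega_q(x_q)\leq(1+1/\lambda)\sum_q\omega_q(x_q^*)$ and
\begin{equation}\label{eq:goal}
\sum_{q:\,\fr(q)\subseteq I}x_q\leq v_2|I|
\end{equation}
for every interval $I\subseteq[0,H]$. Each window contains its frame, so the accepted jobs then satisfy Horn's condition at speed $v_2\leq1+\delta$.

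\subsection{The dynamic program}

An item is \emph{visible} at resolution $g$ if $s_q\geq g$. The frame of an invisible item has length at most $g$.

We will only handle sets of items of the form
\begin{equation}\label{eq:form}
\big\{q:\ \core(q)\subseteq F,\ \ \fr(q)\not\supseteq F',\ \ q\leq\alpha,\ \ r_q<t^+,\ \ \big(r_q\geq t^-\text{ or }(q>\beta\text{ and }r_q\geq\rho)\big)\big\}.
\end{equation}
Here $F,F'$ are intervals and $\alpha,\beta,\rho,t^-,t^+$ are numbers, all possibly infinite.

\begin{defn}[States]
A \emph{state} has a resolution $g$ and boundaries $a_0<\dots<a_k$, which are multiples of $g$, with $1\leq k\leq3(h+1)$. Each \emph{piece} $[a,b]=[a_{i-1},a_i]$ has length between $\Lambda g$ and $\Lambda'g$. Its \emph{outer interval} is $[a-g,b]$, and its \emph{pool} is the set of visible items whose cores meet the outer interval. The piece carries:
\begin{itemize}
\item a \emph{reservation} $\varphi\in\{0,g,\dots,\Lambda'g\}$;
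\item an \emph{item set} $Q$, which is the intersection of the pool with a set of the form~\eqref{eq:form}.
\end{itemize}
The \emph{zone} of the state is $[a_0,a_k]$, its \emph{inner zone} is $[a_0,a_k-g]$, and its \emph{outer zone} is $[a_0-g,a_k]$. The state is \emph{busy} if some core has an endpoint in the outer zone.

The \emph{root state} $\mathcal R(t,g)$ has resolution $g$ and the single piece $[t-\Lambda g,t+\Lambda g]$. Its reservation is $0$, and its item set consists of all visible items whose cores lie in the piece.
\end{defn}

The item set lists the items that still need a quota. The reservation is work already granted to items that may run anywhere in the piece.

A piece may \emph{absorb} a set $Q_0$ of items with budget $X\geq0$ if the frame of every item of $Q_0$ contains the outer interval of the piece. This gives the items quotas of total at most $X$, chosen to minimize $\sum_{q\in Q_0}\omega_q(x_q)$, and it costs that minimum. Such items have $2s_q\geq\Lambda g$, so their quotas are multiples of $g$. The minimum is therefore found by a knapsack table with $O(\Lambda')$ entries.

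There are four moves. A move is allowed only if its successors are states, and the last three are allowed only in busy states.
\begin{description}
\item[Finish.] This requires that no invisible item has its core in the inner zone. Every piece $[a,b]$ absorbs its whole item set with budget $v_1(b-a)-\varphi$, which must be nonnegative. There is no successor.
\item[Divide.] Insert a boundary into a piece with data $(\varphi,Q)$. The two new pieces get reservations $\varphi_1,\varphi_2$ and disjoint item sets $Q_1,Q_2\subseteq Q$. The old piece absorbs $Q\setminus(Q_1\cup Q_2)$ with budget $\varphi_1+\varphi_2-\varphi$.
\item[Refine.] Halve $g$. Each boundary stays or moves left by the new value of $g$. Reservations are unchanged. Item sets keep their members and may gain newly visible items. Every newly visible item whose core lies in the new inner zone must join some item set.
\item[Split.] Choose an interior boundary $t$. There are three successors: the pieces to the left of $t$, the pieces to the right of $t$, and the \emph{margin} $\mathcal R(t,g/2)$. We call this the split $(t,g)$.
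\end{description}

The \emph{value} of a state is the minimum, over its moves, of the cost of absorption plus the values of the successors. It is infinite if there is no move. The recursion is acyclic, because a successor has a finer resolution, a shorter zone, or the same zone with more pieces. A \emph{derivation} is a tree of moves that ends in Finish moves.

The algorithm evaluates $\mathcal R(0,g_{\max})$ with memoization and recovers a cheapest derivation. An item may receive several quotas in it, and we give it the smallest. The total penalty is then at most the value.

\begin{lem}\label{lem:time}
The algorithm takes $n\cdot2^{O(\log^3\lambda)}$ time.
\end{lem}

\begin{proof}
A pool contains $O(\lambda^2\Lambda')$ items of each scale, and we can list it by looking up all possible cores. Each parameter of~\eqref{eq:form} matters only through comparisons with the items of the pool. So a piece has $\Lambda'^{O(1)}$ possible item sets.

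For a fixed resolution and a fixed endpoint of a core, there are therefore $\Lambda'^{O(h)}$ states whose outer zone contains that endpoint. Hence there are at most $n\lambda\Lambda'^{O(h)}$ busy states, each with $\Lambda'^{O(h)}$ moves. Every state visited after the first is a successor of a busy state. The condition in Finish is tested by binary search, after sorting the invisible items of each resolution by $r_q$ and storing suffix minima of $d_q$. Finally, $\Lambda'^{O(h)}=2^{O(\log^3\lambda)}$.
\end{proof}

\subsection{Proof of feasibility}

Along a derivation, the outer interval of a piece contains those of the pieces descended from it. Also, Refine can only enlarge the inner zone. The two sides of a split move their common boundary independently, so they may later overlap or leave a gap. The next lemma shows that the margins make up for this.

\begin{lem}\label{lem:sound}
Take any derivation from a root state and any interval $I$ in its inner zone. Every item whose frame lies in $I$ receives a quota, and the smallest quotas satisfy~\eqref{eq:goal}.
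\end{lem}

\begin{proof}
We use induction on the resolution of the root, so the lemma holds for every margin. The \emph{main part} is the derivation with the subtrees of the margins removed. All states and splits below belong to it.

Call a split $(t,g)$ \emph{near} if $\dist(t,I)\leq\Lambda g/8$. If a near split has $\Lambda g\geq8|I|$, then $I$ lies in the inner zone of its margin and we are done. So assume that all near splits have $\Lambda g<8|I|$. Let $G$ be the sum of $g$ over the near splits.

\emph{Overlaps.} Take a collection of states, none a descendant of another, and a time $\tau$ that is not a boundary. Suppose $k\geq1$ of their zones contain $\tau$. The paths to these $k$ states branch at $k-1$ splits. Each such split $(t,g)$ has $\tau\in[t-g,t]$, because the outer zones of its two sides meet only there. If all $k$ states have the same resolution, these splits have a coarser one, because without a Refine the two sides have disjoint interiors.

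\emph{Bounding $G$.} Fix a resolution $g$ that has a near split, and let $G_g$ be its contribution to $G$. Let $I'$ be $I$ extended by $3\Lambda g/16$ on each side, so that $|I'|\leq4|I|$.

From a near split $(t,g)$, go to the left successor. Then keep following the successor whose zone ends at $t$, up to the last state of resolution $g$. The zone of that state contains $[t-\Lambda g/16,t]\subseteq I'$. Different splits give different states, and none is a descendant of another.

A split $(t',g')$ with $g'\geq2g$ for which $[t'-g',t']$ meets $I'$ is near, since $3\Lambda g/16+g'\leq\Lambda g'/8$. Integrating the bound on overlaps over $I'$ gives $(\Lambda/16)G_g\leq4|I|+G$. Summing over at most $\lambda$ resolutions gives
\[
G\leq128\lambda|I|/\Lambda\leq|I|/(8\lambda).
\]

\emph{Following an item.} Let $\fr(q)\subseteq I$. At the root, $q$ is either in an item set, or invisible with its core in the inner zone. We can follow $q$ down the main part, preserving this alternative, until one of two things happens. Either $q$ is absorbed, or $q$ is invisible at a split $(t,g)$ and its core meets $[t-g,t]$. In the second case we say that $q$ is \emph{lost} there.

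An item lost at $(t,g)$ has its frame in $[t-2g,t+g]$, which lies in the inner zone of the margin. By induction, all these items receive quotas, of total at most $3gv_2\leq6g$. The split is near, since $\dist(t,I)\leq g$. Thus the lost items contribute at most $6G$.

View each absorbed quota as a fluid poured into the absorbing piece. A Divide can distribute the old reservation and the new quotas between the two new reservations. At a Finish, each piece holds at most $v_1$ times its length. Outer intervals only shrink, so the fluid of $q$ ends in finished pieces inside $\fr(q)\subseteq I$. By the bound on overlaps, the finished pieces inside $I$ have total length at most $|I|+G$.

The left side of~\eqref{eq:goal} is therefore at most $v_1(|I|+G)+6G\leq v_1|I|+8G\leq v_2|I|$.
\end{proof}

\subsection{Cutting the reference schedule}

It remains to exhibit a cheap derivation. Fix a root state with piece $P_0$. Schedule the items whose cores lie in $P_0$, with sizes $x_q^*$, by EDF at speed $v_0$. A smaller index means a higher priority. The \emph{span} $[S_q,C_q]$ of an item runs from its start to its completion. It lies in the core and has length at least $\sigma_q/2$.

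For an interval $P=[a,b]$, write $P^+=[a-\gamma|P|,b+\gamma|P|]$.

\begin{lem}\label{lem:tree}
There is an infinite binary tree of intervals with root $P_0$, and sets of items $Q(P)$, with the following properties.
\begin{enumerate}
\item[(a)] The two children of $P$ partition it, and each has length at least $\gamma|P|$.
\item[(b)] $Q(P_0)$ consists of all scheduled items. The items of $Q(P)$ whose frames contain $P^+$ are \emph{retired} at $P$, and the others are partitioned between the children.
\item[(c)] Every item of $Q(P)$ has its span in $P$, and $Q(P)$ has the form~\eqref{eq:form}.
\end{enumerate}
\end{lem}

\begin{proof}
We also maintain that $F'\supseteq P^+$ and that $t^-$ is at most the left end of $P$. At the root take $F=P_0$, $F'=\mathbb R$, $t^-=-\infty$ and $\alpha=t^+=\infty$.

Consider a node $P=[a,b]$ with midpoint $t_0$. Let $Q'$ be the items of $Q(P)$ that are not retired. This set is obtained by replacing $F'$ with $P^+$. Let $c$ be the item of largest index in $Q'$ with $r_c\leq t_0$.

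Suppose that $c$ does not exist, or that $d_c\leq t_0$. Then every item of $Q'$ has $d_q\leq t_0$ or $r_q>t_0$, and we cut at $t_0$. For the left child replace $t^+$ by $\min\{t^+,t_0\}$. For the right child set $t^-=t_0$ and $\beta=\infty$.

Otherwise the core of $c$ contains $t_0$. We claim that $S_c$ or $C_c$ lies in $[a+\gamma|P|,b-\gamma|P|]$. If $s_c\leq|P|/8$, both lie within $|P|/4$ of $t_0$. If $s_c>|P|/8$, the span is longer than $|P|/(16\lambda^4)\geq\gamma|P|$. The claim can then fail only if $S_c<a+\gamma|P|$ and $C_c>b-\gamma|P|$. But the frame extends $s_c/\lambda\geq2\gamma|P|$ beyond the core on each side. It would therefore contain $P^+$, contrary to $c\in Q'$.

Cut at such a point $t\in\{S_c,C_c\}$. Put $c'=c-1$ if $t=S_c$, and $c'=c$ if $t=C_c$. The left child gets $\{q\in Q':q\leq c',\ r_q<t\}$, and the right child gets the rest.

We check the spans. Item $c$ is on the correct side. An item $q<c$ released before $t$ finishes by $t$, because $c$ runs immediately before or after $t$. An item released at or after $t$ starts no earlier than $t$. An item $q>c$ of $Q'$ has $r_q>t_0\geq r_c$, so it starts no earlier than $C_c$.

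The left set has the form~\eqref{eq:form}, with $\alpha$ and $t^+$ replaced by $\min\{\alpha,c'\}$ and $\min\{t^+,t\}$. The right set consists of the items of $Q'$ that satisfy
\[
r_q\geq t\quad\text{or}\quad(q>c'\text{ and }r_q\geq r_c).
\]
This condition implies the last condition of~\eqref{eq:form} for $Q'$. Indeed $t\geq t^-$, the old condition holds for $c$, and it stays true when $q$ and $r_q$ increase. So the new condition can replace the old one.
\end{proof}

Let $f(P)$ be the work performed in $P$ on items outside $Q(P)$. By (b) and (c), all of these items were retired at proper ancestors of $P$.

\subsection{Proof of the cost bound}

For an interval $P$, let $W(P)$ be the sum of $\omega_q(x_q^*)$ over the items whose cores lie in $P$.

\begin{lem}\label{lem:cost}
A root state with piece $P_0$ has value at most $(1+1/\lambda)W(P_0)$.
\end{lem}

\begin{proof}
We use induction on the resolution of the root, and build a derivation from the tree of Lemma~\ref{lem:tree}. We will use only nodes of length at least $2\Lambda g_{\min}$. As $|P_0|\leq2\Lambda g_{\max}$, these nodes have depth less than $\lambda/\gamma=\lambda^6$, and there are finitely many of them.

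\emph{From nodes to states.} Take a resolution $g$ and a list of at most $3(h+1)$ consecutive nodes such that
\begin{equation}\label{eq:len}
2\Lambda g\leq|P|\leq\Lambda'g/2\qquad\text{for every node $P$ of the list.}
\end{equation}
Round the boundaries up to multiples of $g$. Each node $P$ then lies in the outer interval of its piece, and that interval lies in $P^+$. The item set of the piece is the visible part of $Q(P)$.

The reservation $\varphi(P)$ is fixed when $P$ first appears. If $P$ has depth $d$, it is $f(P)+d\lambda^{-7}|P|$, rounded up to a multiple of the current resolution. Since $g\leq\lambda^{-7}|P|$,
\begin{equation}\label{eq:phi}
\varphi(P)\leq f(P)+(d+1)\lambda^{-7}|P|\leq f(P)+|P|/\lambda .
\end{equation}
This defines a state, and the list consisting of $P_0$ defines the root state. As long as~\eqref{eq:len} and the bound on the number of nodes hold, the following steps are legal moves.
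\begin{itemize}
\item \emph{Replacing $P$ by its children} is a Divide that absorbs the retired items, all of which are visible. Let $X$ be the sum of their quotas $x_q^*$. The new reservations total at least $f(P)+X+(d+1)\lambda^{-7}|P|\geq\varphi(P)+X$. So the budget suffices for these quotas.
\item \emph{Halving $g$} is a Refine. The new inner zone lies in the union of the nodes. A newly visible item with its core there is processed in some node $P$ of the list. Its frame is too short for it to have been retired at an ancestor, so it belongs to $Q(P)$.
\item \emph{Finishing} is legal if the state is not busy or if $g=g_{\min}$. In the first case no core lies in the inner zone, and the core of every item in an item set contains the outer zone. In the second case all items are visible, and every $Q(P)$ is empty because $|P|\leq1/(8\lambda^4)$ is shorter than any span. In both cases, by~\eqref{eq:phi}, the reservation and the quotas $x_q^*$ of the item set total at most $(v_0+1/\lambda)|P|$. This is at most $v_1$ times the length of the piece.
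\end{itemize}
We finish as soon as the state is not busy or $g=g_{\min}$. Each scheduled item is absorbed at most once outside the margins, so these absorptions cost at most $W(P_0)$.

\emph{Keeping the lists short.} We proceed in rounds. At the start of a round, the list satisfies~\eqref{eq:len} and consists of a left group followed by a right group, either of which may be empty. We maintain three invariants.
\begin{itemize}
\item Each group has at most $h+1$ nodes.
\item Each nonempty group has a \emph{size} $z$, and its nodes have lengths in $[z/\Gamma,z]$.
\item If both groups are nonempty, their sizes differ by a factor of at most $\Gamma$.
\end{itemize}
Initially $P_0$ forms a group of size $|P_0|$. The invariants imply that the lengths in a list differ by a factor of at most $\Gamma^2$.

A round first refines while the shortest node has length less than $2\Lambda\Gamma g$. Before such a step all lengths are below $2\Lambda\Gamma^3g=\Lambda'(g/2)/2$, so~\eqref{eq:len} is preserved.

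Next take the nonempty group of larger size. By symmetry assume it is the left one, and let $P$ be its last node. (For the right group, take its first node.) Put $Y_0=P$. For $i=0,\dots,h-1$, divide $Y_i$ and let $Y_{i+1}$ be the child with the smaller value of $W$. Finally divide $Y_h$, and split at the boundary between its children.

The new nodes have length at least $|P|/\Gamma\geq2\Lambda g$, and the list never has more than $3(h+1)$ nodes. So all these moves are legal.

On each side of the split, the new nodes form a group of size $|P|$ with at most $h+1$ members. The left successor consists of the old left group without $P$, followed by a new group. The right successor consists of a new group followed by the old right group. Let $z$ be the size of the old left group. Both $|P|$ and the size of the old right group, if it is nonempty, lie in $[z/\Gamma,z]$. So both successors satisfy the invariants. Every round divides a node, so the process ends.

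\emph{Paying for the margins.} Both children of $Y_h$ have length at least $2\Lambda g$, so the piece of the margin lies inside $Y_h$. No core lies in both children of a node, so $W(Y_h)\leq2^{-h}W(P)=\lambda^{-8}W(P)$. By induction, the margin has value at most $2\lambda^{-8}W(P)$.

Each node serves as $P$ in at most one round, and each core lies in at most one node of each depth. The margins therefore cost at most $2\lambda^{-8}\lambda^6W(P_0)\leq W(P_0)/\lambda$ in total.
\end{proof}

The inner zone of $\mathcal R(0,g_{\max})$ contains $[0,H]$. Lemmas~\ref{lem:items} and~\ref{lem:cost} bound the penalty by $(1+1/\lambda)\OPT_{\rm pen}$. Lemma~\ref{lem:sound} gives~\eqref{eq:goal}, and Lemma~\ref{lem:time} gives the running time. This proves Theorem~\ref{thm:pen}.

\section{Hardness for unit-speed scheduling}\label{sec:hard}

We now prove Theorem~\ref{thm:hard}. The time line will consist of layers of slots, and a cheap solution will free exactly one slot in each layer. The freed slots trace a walk in a graph, and two long jobs force the walk to close. Notation in this section is independent of the previous ones.

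Fix $k$ and a directed graph with $m$ edges. By colour coding~\cite{AYZ}, it suffices to solve $O(\log m)$ instances in which the vertices have colours modulo $k$ and every edge goes from one colour to the next. In such a graph, every closed walk of length $k$ is a $k$-cycle.

\subsection{From cycles to shifts}

\begin{lem}\label{lem:shift}
For fixed $k$, in $m\log^{O(1)}m$ time we can construct integers $L=O(k\log m)$, $M=\Theta(m)$, $N=O(LM)$ and $Z\geq0$, nonempty sets $S_0,\dots,S_{2L}\subseteq\{0,\dots,N\}$, and shifts $1\leq\Delta_1,\dots,\Delta_{2L}<6M$ with the following properties. Call $s_0,\dots,s_{2L}$ a \emph{path} if $s_i\in S_i$ and $s_i-s_{i-1}\in\{0,\Delta_i\}$ for all $i$. Every path has exactly $L$ nonzero steps. There is a path with $s_{2L}-s_0=Z$ if and only if the graph has a closed walk of length $k$.
\end{lem}

\begin{proof}
We first describe a program of $L$ stages that moves a token on $\{0,\dots,M-1\}$. Stage $i$ has two displacements $a_i,b_i$, of absolute value less than $M$, and two sets $A_i,B_i$. A token at $x$ must either move to $x+a_i$, which requires $x\in A_i$, or move to $x+b_i$, which requires $x\in B_i$.

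Give every edge an \emph{exit port} at its tail and an \emph{entry port} at its head. Number the ports so that those of each vertex are consecutive, with its entry ports first. Pad their number to $2^\nu=\Theta(m)$, let $M=2^{\nu+1}$, and represent port $y$ by position $2y$. The token starts at any entry port. We repeat the following two phases $k$ times.

In the \emph{vertex phase}, for $e=0,\dots,\nu-1$, the token may stay, or move from port $y$ to port $y+2^e$ if both belong to the same vertex. One more stage, with displacement $0$, admits only exit ports. This phase leads from an entry port to exactly the exit ports of the same vertex.

The \emph{edge phase} applies the permutation that exchanges the two ports of each edge. By the theorem of Bene\v s~\cite{Benes}, any permutation of $2^\nu$ ports is a product of $2\nu-1$ permutations, each of which exchanges some pairs of ports differing in one fixed bit $e$. These factors can be found in $O(\nu2^\nu)$ time. Each factor takes three stages, in which all positions not mentioned stay where they are:
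\begin{enumerate}
\item Ports that move up go from $2y$ to $2(y+2^e)+1$.
\item Ports that move down go from $2y$ to $2(y-2^e)+1$.
\item Odd positions decrease by one.
\end{enumerate}
The token can end at its starting position if and only if there is a closed walk of length $k$.

Now put $z_i(x)=3x+i(3M+1)$, $Z=L(3M+1)$ and $N=(L+1)(3M+1)$. Let $S_0$ be the image of the starting positions under $z_0$. For $1\leq i\leq L$ define
\begin{align*}
\Delta_{2i-1}&=3a_i+3M+1, & S_{2i-1}&=z_{i-1}(B_i)\cup\big(z_{i-1}(A_i)+\Delta_{2i-1}\big),\\
\Delta_{2i}&=3b_i+3M+1, & S_{2i}&=z_i(\{0,\dots,M-1\}).
\end{align*}
Every shift is $1$ modulo $3$, and the elements of $S_{2i}$ are $i$ modulo $3$. So a path uses exactly one of $\Delta_{2i-1}$ and $\Delta_{2i}$. Write $s_{2i-2}=z_{i-1}(x)$. By the residue of $s_{2i-1}$, using the first shift requires $x\in A_i$, and it leads to $z_i(x+a_i)$. Using the second requires $x\in B_i$, and it leads to $z_i(x+b_i)$. Paths thus correspond to runs of the program. The token returns to its start exactly when $s_{2L}-s_0=Z$.
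\end{proof}

\subsection{From shifts to jobs}

Add two boundary sets $S_{-1}=S_0$ and $S_{2L+1}=S_{2L}$. Let $C=(6M)^2$. For $1\leq i\leq2L$ let $u_i=\lfloor(C-\Delta_i)/\Delta_i\rfloor$. Then $u_i\geq\Delta_i$, and hence
\begin{equation}\label{eq:u}
u_i\Delta_i\leq C-\Delta_i<u_i(\Delta_i+1).
\end{equation}
Set $u_0=u_{2L+1}=1$, and define
\[
V=2L+1+N\sum_{i=1}^{2L}u_i,\qquad P=V+2N+2Z+2,\qquad B=(2L+3)(L+1)+L .
\]

\noindent{\bf Slots:} The time line lists layers $-1,0,\dots,2L+1$ in order. Layer $i$ has one slot for each \emph{position} $s\in S_i$, in increasing order. This slot has length $P+2(N-s)$ in layer $-1$, length $P+2s$ in layer $2L+1$, and length $P$ in the other layers. For $1\leq i\leq2L$, a \emph{gap slot} of length $C-\Delta_i$ lies between layers $i-1$ and $i$.

Every slot is filled by a \emph{guard} job, whose window is the slot and whose size is its length. The outsourcing cost of a guard is $L+1$ in a layer and $1$ in a gap slot. A slot is \emph{open} if its guard is outsourced. Other jobs can run only in open slots.

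\smallskip
\noindent{\bf Other jobs:} Each of the following has outsourcing cost $B+1$.
\begin{itemize}
\item Every layer has an \emph{anchor} of size $1$, whose window is the layer.
\item For $0\leq i\leq2L+1$ and $1\leq s\leq N$, the \emph{link} $(i,s)$ has size $u_i$. Its window consists of the slots of layer $i-1$ with position at least $s$, gap slot $i$ if it exists, and the slots of layer $i$ with position less than $s$.
\item The \emph{inner job} has size $p_{\rm in}=(2L+1)P+LC-2Z-V-N$. Its window runs from layer $0$ through layer $2L$.
\item The \emph{outer job} has size $p_{\rm out}=2P+3Z+N-2$. Its window is the whole time line.
\end{itemize}
Note that $V$ is the total size of the anchors of layers $0,\dots,2L$ and the links with $1\leq i\leq2L$. There is no precedence, and the carbon cost is zero.

\begin{lem}\label{lem:equiv}
There is a unit-speed schedule of cost at most $B$ if and only if there is a path with $s_{2L}-s_0=Z$.
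\end{lem}

\begin{proof}
Take a schedule of cost at most $B$. It outsources only guards, and the anchors force an open slot in every layer. The budget then allows exactly one open slot in each layer $i$, say at position $s_i$, and some number $z\leq L$ of open gap slots. Let $\xi_i=\Delta_i$ if gap slot $i$ exists and is open, and $\xi_i=0$ otherwise. Put
\[
X=s_{2L+1}-s_{-1},\qquad Y=\sum_i\xi_i .
\]
The open gap slots have total length $zC-Y$.

A link $(i,s)$ with $s_{i-1}<s\leq s_i$ can run only in gap slot $i$. By~\eqref{eq:u},
\begin{equation}\label{eq:step}
s_i-s_{i-1}\leq\xi_i\qquad(0\leq i\leq2L+1),
\end{equation}
and so $X\leq Y$.

The links $(0,s)$ with $s>s_{-1}$, and the links $(2L+1,s)$ with $s\leq s_{2L+1}$, cannot use the open slots of the boundary layers. There are $N+X$ of them. They must share the other open slots with the inner job and the jobs counted by $V$, so
\begin{equation}\label{eq:in}
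V+p_{\rm in}+N+X\leq(2L+1)P+zC-Y .
\end{equation}
Also, all jobs other than guards must fit in the open slots:
\begin{equation}\label{eq:out}
V+p_{\rm in}+p_{\rm out}+2N+2\leq(2L+3)P+2N+2X+zC-Y .
\end{equation}
Substituting the sizes, \eqref{eq:in} reads $X+Y\leq2Z-(L-z)C$, and \eqref{eq:out} reads $2X-Y\geq Z+(L-z)C$. Therefore
\[
Z\leq2X-Y\leq X\leq(X+Y)/2\leq Z .
\]
So $X=Y=Z$, and every inequality~\eqref{eq:step} is an equality. Thus $s_0,\dots,s_{2L}$ is a path with $s_{2L}-s_0=Z$.

Conversely, take such a path, and put $s_{-1}=s_0$ and $s_{2L+1}=s_{2L}$. Open the slot at $s_i$ in each layer, and the $L$ gap slots of the nonzero steps. This costs $B$.

Run each anchor in the open slot of its layer. Run link $(i,s)$ in layer $i-1$ if $s\leq s_{i-1}$, in layer $i$ if $s>s_i$, and in gap slot $i$ otherwise. The gap slots suffice by~\eqref{eq:u}. The layer slots suffice because $P$ is at least the total size of all anchors and links.

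Here $z=L$ and $X=Y=Z$, so~\eqref{eq:in} and~\eqref{eq:out} are equalities. The open time left in the window of the inner job is therefore exactly $p_{\rm in}$. The open time left in the two boundary layers is exactly $p_{\rm out}$. These two jobs fill the remaining time.
\end{proof}

The instance has $n=\Theta(LN)=O(mk^2\log^2m)$ jobs, and $n\geq m$. All its numbers are $n^{O(1)}$, and it can be built in $m\log^{O(1)}m$ time. Since $B=O(k^2\log^2m)$, we have $B+1\leq\log^3n$ for large $m$. Costs are integers, so a $(1+1/\log^3n)$-approximation decides whether the optimum is at most $B$.

An $O(n^{2-\delta})$-time algorithm with $0<\delta<1$ would therefore detect $k$-cycles in $O(m^{2-\delta/2})$ time for every fixed $k$. This contradicts the hypothesis and proves Theorem~\ref{thm:hard}.

\section{Conclusions}

With an arbitrarily small increase in speed, and numbers of polylogarithmic length, the outsourcing decision can be made near-optimally in almost-linear time. This covers general precedence constraints and carbon costs. At unit speed, the $k$-Cycle Hypothesis rules out a truly subquadratic FPTAS.

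Our results are theoretical. The factor $2^{O(\log^3\lambda)}$ is too large for the algorithm to be used as stated, and it would be useful to make it polynomial in $\lambda$. Two questions also remain open at unit speed. We do not know an FPTAS that matches the quadratic lower bound. And since our reduction needs $1/\eps$ to grow with $n$, it does not exclude an almost-linear algorithm for each fixed $\eps$.

\end{document}
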